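# How Many Effect Modifiers Can One Estimated Propensity Score Serve? Sharp Limits for Conditional Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the propensity score can lower the variance of a weighted estimator of the conditional quantile treatment effect, provided the fit resolves the conditioning variable. We ask whether one fit, made without the outcomes, can do so for a whole family of linear effect modifiers. For the local linear estimator with bandwidth $h$, the answer depends only on the $h$-packing number $N$ of the family. If $N=o(nh)$, one explicit fit attains, for every modifier, a variance at or below that of the nonparametric propensity score estimator. Otherwise no consistent fit that preserves the convergence rate improves uniformly on the true score. At the usual bandwidth, all linear indices of four covariates can therefore be served at once, but those of five cannot, even in a randomized experiment. For a uniformly distributed direction we also find the exact trade-off between the accuracy of the fitted score and the variance of the estimated effect.

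## 1 Introduction

A main attraction of propensity score weighting is that the weights can be fixed before the outcomes are examined (Rubin, 2008). For unconditional effects this costs nothing asymptotically. A nonparametrically estimated score gives efficient estimators of average and quantile treatment effects in any fixed dimension, under enough smoothness (Hirano et al., 2003; Firpo, 2007).

Conditional effects behave differently. Extending Abrevaya et al. (2015), Zhou, Guo and Zhu (2020) studied the conditional quantile treatment effect ($CQTE$) given a subvector $X_1$ of the covariates $X\in\mathbb R^k$. Write $OCQTE$, $PCQTE$, $SCQTE$ and $NCQTE$ for their estimators with the true, parametric, semiparametric and nonparametric score. With $\preceq$ ordering asymptotic variances, they obtained

$$NCQTE\preceq SCQTE\preceq PCQTE\cong OCQTE.$$

They found that the gain over $OCQTE$ depends on two things: the *affiliation* of $X_1$ to the arguments of the fitted score, and the convergence rate of that score.

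In practice the effect modifier is often chosen after the weights are built, and it may be an index $X_1=b^\top X$, such as a risk score. *Can one fitted score be affiliated to every modifier that might later be chosen?* Let $N$ be the $h$-packing number of the set of candidate directions $b$. Our findings are as follows.

1. If $N=o(nh)$, one fitted score yields an estimator $UCQTE$ with $UCQTE\preceq NCQTE\preceq OCQTE$ in every candidate direction.
2. If $nh=O(N)$, no consistent regular fit improves on $OCQTE$ on average over a packing of the candidates. If $nh=o(N)$, this holds without consistency.
3. For the set of all directions, the dividing condition is $nh^k\to\infty$. When $h\asymp n^{-1/5}$ it reads $k\le4$.
4. For a uniformly distributed direction and $nh^k\to\infty$, the least attainable variance is an explicit function of $nh^k$ times the mean squared error of the fitted score. Any gain requires that error to be at least of order $1/(nh^k)$.

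The closest earlier results concern a prespecified modifier or an unconditional effect. Wang et al. (2022) construct balancing weights for a given $X_1$ and derive convergence rates. Su et al. (2023) determine when an estimated logistic score of growing dimension helps in estimating the average effect. Cytrynbaum (2026) bounds the worst-case excess variance for the average effect over all experimental designs; these bounds vanish in fixed dimension. Our lower bounds hold at each fixed smooth distribution, persist in the limit, and have exact constants.

Several ingredients are borrowed. The weights combine calibration (Deville and Särndal, 1992) with division by an undersmoothed density estimate (Delyon and Portier, 2016). The lower bound uses the Fourier method of geometric discrepancy (Beck and Chen, 1987) and an inequality of large sieve type (Montgomery, 1978). The optimal trade-off takes the form of a Wiener filter.

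Section 2 gives the estimators and results, Section 3 an example, and Section 4 concluding remarks. All proofs are in the Supplementary Material.

## 2 Estimation procedures and asymptotic properties

### 2.1 Definition and preparation

We observe $n$ independent copies of $(X,D,Y)$, with $D\in\{0,1\}$ and $Y=Y(D)$. Let $f$ be the density of $X$, and put $\pi_1(x)=p(x)=P(D=1\mid X=x)$ and $\pi_0=1-p$. The variable $Z=(X,D)$ has density $\mu(x,d)=f(x)\pi_d(x)$. "Smooth" means infinitely differentiable, up to the boundary.

- **Assumption 1.** $(Y(0),Y(1))\perp D\mid X$. The support $\mathcal X$ of $X$ is the closed unit ball of $\mathbb R^k$, $k\ge2$. On $\mathcal X$, the functions $f$ and $p$ are smooth, $f>0$ and $0<p<1$.
- **Assumption 2.** The distribution function of $Y(j)$ given $X=x$ is smooth in $(y,x)$ and has a positive density $f_j(y\mid x)$.
- **Assumption 3.** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$, $nh\to\infty$ and $nh^5=O(1)$.

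Fix $\tau\in(0,1)$. Let $\mathbb S$ be the unit sphere and $I=[-1/2,1/2]$. For $b\in\mathbb S$, let $q_j(b,t)$ be the $\tau$th quantile of $Y(j)$ given $b^\top X=t$. The target is $\Delta(b,t)=q_1(b,t)-q_0(b,t)$, $t\in I$.

Let $f_b$ be the density of $b^\top X$, and let $g_j(b,t)$ be the joint density of $(Y(j),b^\top X)$ at $(q_j(b,t),t)$. Both $q_j$ and $g_j>0$ are smooth for $|t|<1$. Define

$$\eta=\tau-\mathbb I\{Y\le q_D(b,b^\top X)\},\qquad \psi=\frac{(2D-1)\,\eta}{\pi_D(X)\,g_D(b,b^\top X)},$$

$$\zeta(z,b)=E(\psi\mid Z=z),\qquad \beta(x,b)=E\{\zeta(Z,b)^2\mid X=x\}.$$

Then $\zeta$ is even in $b$ and $E(\zeta\mid b^\top X)=0$. We compare three variances:

$$\begin{aligned}
\sigma_O^2(b,t)&=\|K\|_2^2f_b(t)\,E\{\psi^2\mid b^\top X=t\},\\
\sigma_N^2(b,t)&=\|K\|_2^2f_b(t)\,E[(\psi-\zeta)^2+\{E(\zeta\mid X)\}^2\mid b^\top X=t],\\
\sigma_*^2(b,t)&=\|K\|_2^2f_b(t)\,E\{(\psi-\zeta)^2\mid b^\top X=t\}.
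\end{aligned}$$

The first two are the variance formulas for $OCQTE$ and $NCQTE$ in Zhou et al. (2020). Clearly $0<\sigma_*^2\le\sigma_N^2\le\sigma_O^2$.

### 2.2 Estimation of $\Delta(b,t)$ with a general fitted score

A *fitted score* is any vector $(\hat p_1,\dots,\hat p_n)\in(0,1)^n$ computed from $Z_1,\dots,Z_n$ and independent random numbers. It may use $h$, $\tau$, the set of candidate directions, and even the true distribution. It may not use the outcomes or $(b,t)$. Put

$$\hat\pi_i=D_i\hat p_i+(1-D_i)(1-\hat p_i),\qquad v_i=\frac{\pi_{D_i}(X_i)}{\hat\pi_i}-1,\qquad \mathcal E_n=\frac1n\sum_iEv_i^2 .$$

We always require the $v_i$ to be uniformly bounded, as they are after trimming. The score is *consistent* if $\mathcal E_n\to0$.

Let $u_i=(b^\top X_i-t)/h$ and $K_i=K(u_i)$. With $\rho_\tau$ the check function, the local linear estimator is $\hat\Delta=\hat q_1-\hat q_0$, where

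$$(\hat q_j,\hat q_j')\in\arg\min_{a,c}\sum_{i:D_i=j}\frac{K_i}{\hat\pi_i}\,\rho_\tau(Y_i-a-chu_i).$$

Primes denote derivatives in $t$. With $\kappa_2=\int u^2K(u)\,du$, set

$$\hat\vartheta_j=\sqrt{nh}\,\big(\hat q_j-q_j,\ h(\hat q'_j-q_j')\big)^\top,\qquad T_n=\sqrt{nh}\,\big(\hat\Delta-\Delta-\tfrac12\kappa_2h^2\Delta''\big).$$

To measure average performance, draw $b$ from a distribution $\nu_n$ and $t$ uniformly from $I$, independently of each other and of the data. Call the fitted score *regular* if the following hold.

- **(R1)** $(nh)^{-1}\sum_iv_iA(u_i)\phi(Z_i)=o_p(1)$ for all continuous $\phi$ and all continuous compactly supported $A$.
- **(R2)** $\hat\vartheta_0$ and $\hat\vartheta_1$ are $O_p(1)$.

Condition (R1) says that the weights remove confounding within the kernel window. Consistency implies it, because the mean absolute value of its left side is at most $C\mathcal E_n^{1/2}$. Condition (R2) says that the weights preserve the usual convergence rate in each arm. A *limit point* $(b,t,T)$ is a weak limit of $(b,t,T_n)$ along a subsequence.

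### 2.3 UCQTE

Let $\mathcal B_n\subset\mathbb S$ be the nonempty set of candidate directions, and let $N_n$ be the largest size of an $h$-separated subset. We start from a smooth pilot estimate of $\mu$.

- **Assumption 4.** $\tilde\mu$ is a probability density computed from $Z_1,\dots,Z_n$, with values in a fixed compact subset of $(0,\infty)$. Moreover, $\|\tilde\mu-\mu\|_{C^k}=O_p(\delta_n)$ with $\delta_n\sqrt{nh}\to0$.

Such a pilot exists under Assumptions 1 and 3. Take the orthogonal series estimator with polynomials of degree $\lfloor n^\epsilon\rfloor$, and replace it by the uniform density if it leaves a suitable fixed range. Its bias decays faster than any power of $n$. Markov's inequality for polynomials then gives $\delta_n=n^{-1/2+O(\epsilon)}$, while $\sqrt{nh}=O(n^{2/5})$.

Suppose $N_n=o(nh)$. Choose $R=R_n\to\infty$ so slowly that $R^kN_n/(nh)\to0$ and $R^k\delta_n\sqrt{nh}\to0$. Define

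$$\Omega_n=\{\xi b/h+\omega':\ b\in\mathcal B_n,\ |\xi|\le R,\ |\omega'|<R\},\qquad L_n(x)=(2\pi)^{-k}\int_{\Omega_n}e^{i\omega^\top x}d\omega .$$

Let $0\le\chi_n\le1$ be smooth, supported in the open unit ball, equal to one for $|x|\le1-1/R$, and such that $\|\chi_n\|_{C^k}\le CR^k$. Let $\varphi(y)=c_0\tanh(y/c_0)$.

Split the sample into two halves. For the units of one half, use the $m$ units of the other half to form

$$\tilde r(z)=\frac1{\tilde\mu(z)}\Big[\int L_n(x-x')\chi_n(x')\tilde\mu(x',d)\,dx'-\frac1m\sum_jL_n(x-X_j)\chi_n(X_j)\mathbb I(D_j=d)\Big].$$

Let $\tilde c(z)$ be the expectation of $\varphi(\tilde r(z))$ when these $m$ units are replaced by independent draws from $\tilde\mu$, with $\tilde\mu$ held fixed. With $\tilde\pi_d(x)=\tilde\mu(x,d)/\{\tilde\mu(x,0)+\tilde\mu(x,1)\}$, set

$$\hat\pi_i=\frac{\tilde\pi_{D_i}(X_i)}{1+\varphi(\tilde r(Z_i))-\tilde c(Z_i)}.\tag{1}$$

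The constant $c_0>0$ is taken small enough that $\hat\pi_i\in(0,1)$. We call the resulting $\hat\Delta$ the universal estimator, $UCQTE$.

**Theorem 2.1.** *Let Assumptions 1–4 hold and $N_n=o(nh)$. The score (1) is consistent. Along every sequence $(b_n,t_n)\in\mathcal B_n\times I$, condition (R2) holds,*

$$T_n=\frac1{\sqrt{nh}}\sum_iK_i(\psi_i-\zeta_i)+o_p(1),\qquad\text{and}\qquad \frac{T_n}{\sigma_*(b_n,t_n)}\xrightarrow{\mathcal D}N(0,1).$$

**Remark 2.1.** Zhou et al. (2020, Remark 2.1) conjectured that $\sigma_N^2$ is an efficiency bound in some sense. Theorem 2.1 shows that it is in general not the least variance among weighting estimators with the same kernel, bandwidth and bias. The extra gain uses the smoothness of $f$, which can be estimated faster than $(nh)^{-1/2}$. The variance $\sigma_*^2$ cannot be improved on average by any regular score; see (S.3).

### 2.4 The limit of simultaneous affiliation

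In the next theorem $N_n\ge1$ is any sequence.

**Theorem 2.2.** *Let Assumptions 1–3 hold, and suppose that*

$$\nu_n\{b:|b-b_0|\le h\}\le C/N_n\quad\text{for all }b_0\in\mathbb S.\tag{2}$$

*If a regular fitted score satisfies $nh\,\mathcal E_n/N_n\to0$, then every limit point satisfies*

$$ET^2\ge E\sigma_O^2(b,t).$$

*In particular, this applies to every consistent regular score when $nh=O(N_n)$, and to every regular score when $nh=o(N_n)$.*

The bound remains true if $T_n$ is shifted by any uniformly bounded nonrandom function of $(b,t)$. It therefore does not depend on how we have centred the estimator.

**Corollary 2.1.** *Let Assumptions 1–3 hold, let $\sigma_O>\sigma_*$ on $\mathbb S\times I$, and let $N_n$ be the $h$-packing number of $\mathcal B_n$. The following are equivalent.*

1. *$N_n=o(nh)$.*
2. *Some consistent score satisfies (R2) and $T_n/\sigma_*\xrightarrow{\mathcal D}N(0,1)$ along every sequence in $\mathcal B_n\times I$.*
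3. *Statement 2 holds with $\sigma_*$ replaced by some positive functions $\sigma_n$ such that $\sigma_n^2\le\sigma_O^2-\epsilon$ for a fixed $\epsilon>0$.*

**Remark 2.2.** A fixed finite family needs only $nh\to\infty$. The indices involving at most $d$ covariates have $N_n\asymp h^{1-d}$ and need $nh^d\to\infty$. The uniform distribution on any fixed subset of $\mathbb S$ of positive measure satisfies (2) with $N_n=h^{1-k}$. Hence, for $k\ge5$, no consistent regular score improves on $OCQTE$ over such a set. For $k\ge6$, no regular score does.

This agrees with the $NCQTE$ theorem of Zhou et al. (2020). Their Assumptions 7–9 force $nh^{2k+1}\to\infty$, and so require larger bandwidths than Assumption 3 allows.

### 2.5 The exact role of the convergence rate of the fitted score

Now let $b$ be uniform on $\mathbb S$, and put $V_O=E\sigma_O^2(b,t)$ and $V_*=E\sigma_*^2(b,t)$. Write $A^F(\xi)=\int A(u)e^{-i\xi u}du$ and $b_\omega=\omega/|\omega|$. On

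$$\mathcal O=\{(x,\omega):|x|<1,\ \omega\ne0,\ |b_\omega^\top x|<1/2\}$$

define

$$\gamma(x,\omega)=c_k\frac{f(x)\beta(x,b_\omega)}{|\omega|^{k-1}},\qquad s(x,\omega)=\gamma(x,\omega)K^F(|\omega|)^2,\qquad c_k=\frac{2(2\pi)^{k-1}}{|\mathbb S|}.$$

Integrals over $\mathcal O$ are taken with respect to $(2\pi)^{-k}dx\,d\omega$. For $e\ge0$, let

$$H(e)=\sup_{\lambda>0}\Big\{\int_{\mathcal O}\frac{\lambda s}{\lambda+s}-\lambda e\Big\}.$$

**Theorem 2.3.** *Let Assumptions 1–3 hold and $0\le e<\infty$.*

1. *If a regular score has $\limsup nh^k\mathcal E_n\le e$, then every limit point satisfies $ET^2\ge V_*+H(e)$.*
2. *If $nh^k\to\infty$, then for each $\epsilon>0$ there is a regular score with $\limsup nh^k\mathcal E_n\le e$ whose limit points all satisfy $ET^2\le V_*+H(e)+\epsilon$.*
3. *$H(0)=V_O-V_*$ and $H(e)\downarrow0$ as $e\to\infty$. If $V_O>V_*$, then $H(e)>0$ for every $e$.*

The score in part 2 is tuned to the true distribution, as the lower bound permits. The limiting value $V_*$ is attained from the data by (1).

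**Remark 2.3.** Corollary 2.2 of Zhou et al. (2020) removes the gain when the uniform error of the score is $o((nh)^{-1/2})$. For a typical direction, Theorem 2.3 removes it as soon as the root mean squared error is $o((nh^k)^{-1/2})$, whatever the method of estimation. This order is sharp.

## 3 An example

Consider a randomized experiment with $X$ uniform on $\mathcal X$ and $p\equiv1/2$. Let $Y(0)=\varepsilon$ and $Y(1)=|X|^2+\varepsilon$, where $\varepsilon$ is standard normal and independent of $Z$. Then $\zeta(x,0,b)=0$, while $\zeta(x,1,b)$ is nonconstant on every slice $b^\top x=t$. It follows that $\beta=2\{E(\zeta\mid X)\}^2$ and

$$\sigma_*^2<\sigma_N^2=\tfrac12(\sigma_*^2+\sigma_O^2)<\sigma_O^2 .$$

Take $h=n^{-1/5}$. For $k=4$, the score (1) gives variance $\sigma_*^2$ in every direction. For $k=5$, it does so simultaneously for all indices that omit at least one covariate. Yet over any fixed spherical cap, however small, no consistent regular score does better on average than the constant score $1/2$.

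## 4 Conclusion

Serving one modifier amounts to balancing about $1/h$ functions of the covariates, and consistent weights can balance only $o(n)$ of them. Our theorems make this count exact. Beyond that limit, the gain can be recovered by refitting the score for the chosen modifier, which is Theorem 2.1 with $N_n=1$.

We have treated scalar modifiers and local linear fitting. The lower bounds concern bounded weights that do not use the outcomes, so they do not restrict outcome regression or doubly robust estimation.

# Supplementary Material

## S.1 Notation

$C$ is a generic constant and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. For large $n$, only values with $|b^\top x|\le3/4$ matter. We therefore multiply $\zeta$ by an even smooth cutoff in $b^\top x$ and regard it as smooth on $\mathcal X\times\{0,1\}\times\mathbb S$. By uniform approximation with sums of products, (R1) extends to all continuous compactly supported functions of $(u_i,Z_i,b,t)$.

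Let $\mathcal H=L^2(\mathbb S\times I,\nu_n\otimes dt)$. For $A=A(u)$ or $A=A(x,b,u)$, define $\Phi_A(z)\in\mathcal H$ by

$$\Phi_A(z)(b,t)=h^{-1/2}A\big(x,b,(b^\top x-t)/h\big)\,\zeta(z,b).$$

For every $A$ used below, $\sup_z\|\Phi_A(z)\|_{\mathcal H}\le C$. With $\mathbf u_i=(1,u_i)^\top$, put

$$S_j=\frac1{\sqrt{nh}}\sum_{i:D_i=j}\frac{(1+v_i)K_i\mathbf u_i\eta_i}{\pi_j(X_i)},$$

$$U_n=\frac1{\sqrt{nh}}\sum_i(1+v_i)K_i(\psi_i-\zeta_i),\qquad B_n=\frac1{\sqrt{nh}}\sum_i(1+v_i)K_i\zeta_i .$$

"Conditional" means given $(b,t)$, the $Z_i$ and the fitted score. The outcomes are conditionally independent.

## S.2 Proofs

### S.2.1 Preliminary of the proofs

**Lemma S.1.** *Suppose (R1) holds, with $(b,t)$ either random as in Section 2.2 or a deterministic sequence. Then (R2) holds if and only if $S_0,S_1=O_p(1)$. In that case $T_n=U_n+B_n+o_p(1)$.*

*Proof.* We use the identity of Knight (1998),

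$$\rho_\tau(x-y)-\rho_\tau(x)=y\{\mathbb I(x\le0)-\tau\}+\int_0^y\{\mathbb I(x\le w)-\mathbb I(x\le0)\}\,dw .$$

It writes the centred objective of arm $j$ as $-\vartheta^\top W_j+Q_j(\vartheta)$ with $Q_j$ convex. Here $W_j$ is $S_j$ with $q_j(b,b^\top X_i)$ replaced by its tangent line at $t$.

For fixed $\vartheta$, $Q_j$ has $O_p(nh)$ summands. Each is $O((nh)^{-1/2})$ and is nonzero with conditional probability $O((nh)^{-1/2})$. Thus its conditional variance is $o_p(1)$. By (R1) and the law of large numbers, its conditional mean is

$$\frac1{2nh}\sum_{i:D_i=j}\frac{(1+v_i)K_i(\vartheta^\top\mathbf u_i)^2f_j(q_j\mid X_i)}{\pi_j(X_i)}+o_p(1)=\tfrac12g_j\,\vartheta^\top\Sigma\vartheta+o_p(1),$$

where $\Sigma=\operatorname{diag}(1,\kappa_2)$.

Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). Apply this to $Q_j/g_j$. Taking difference quotients shows that its subgradients also converge uniformly on compact sets. Since $W_j\in\partial Q_j(\hat\vartheta_j)$, tightness of $\hat\vartheta_j$ implies that of $W_j$. The converse follows from convexity and the quadratic limit. In either case $g_j\Sigma\hat\vartheta_j=W_j+o_p(1)$.

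The difference $W_j-S_j$ has conditional variance $O_p(h^2)$. Taylor expansion of its conditional mean and (R1) give

$$W_j-S_j=\tfrac12\sqrt{nh^5}\,g_jq_j''\,(\kappa_2,0)^\top+o_p(1).$$

Therefore $T_n=S_{1,1}/g_1(b,t)-S_{0,1}/g_0(b,t)+o_p(1)$, where $S_{j,l}$ is coordinate $l$ of $S_j$.

It remains to replace $1/g_j(b,t)$ by $1/g_j(b,t+hu_i)$ inside the sum. Expand in $hu_i$. The linear term contributes $O(h)S_{j,2}=o_p(1)$. The quadratic term contributes

$$O(\sqrt{nh^5})\cdot\frac1{nh}\sum_{i:D_i=j}\frac{(1+v_i)K_iu_i^2\eta_i}{\pi_j(X_i)}.$$

This is $o_p(1)$: the conditional variance vanishes, the part of the conditional mean without $v_i$ is a centred average, and (R1) covers the rest. The remainder contributes $O_p(h^3\sqrt{nh})=o_p(1)$. $\square$

The next lemma serves both constructions. Let $\ell(z,z')$ be a bounded kernel depending on $n$, and put $\mathcal La(z')=\int a(z)\ell(z,z')\mu(dz)$. Assume

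$$\|\mathcal La\|_\mu\le C\|a\|_\mu,\qquad \sup_z\{\|\ell(z,\cdot)\|_\mu^2+\|\ell(\cdot,z)\|_\mu^2\}\le n\alpha_n,\qquad\alpha_n\to0.\tag{S.1}$$

Split the sample into a fixed number $Q\ge2$ of folds, and let $m=n(Q-1)/Q$. We take the folds to be equal; rounding changes the coefficients below by a negligible factor $1+O(1/n)$. Put $\bar\ell(z,z')=\ell(z,z')-E\ell(z,Z)$. For a fold $\mathcal I$, define

$$r(z)=-\frac1m\sum_{j\notin\mathcal I}\bar\ell(z,Z_j),\qquad v(z)=\varphi(r(z))-E\varphi(r(z)),\qquad v_i^0=v(Z_i)\quad(i\in\mathcal I).$$

**Lemma S.2.** *Under (S.1), $Ev(z)^2\le Er(z)^2\le\|\ell(z,\cdot)\|_\mu^2/m\le2\alpha_n$. Moreover, uniformly over $a$ with $Ea(Z)=0$ and $\|a\|_\mu^2\le Ch$,*

$$E\Big\{\frac1{\sqrt{nh}}\sum_i(1+v_i^0)a(Z_i)\Big\}^2\le h^{-1}\|a-\mathcal La\|_\mu^2+o(1).\tag{S.2}$$

*The score with $v_i=v_i^0$ satisfies (R1) and (R2) uniformly in $(b,t)$.*

*Proof.* The first claim follows from $|\varphi(y)|\le|y|$.

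Given the other folds, $\sum_{i\in\mathcal I}a(Z_i)v_i^0$ has mean $(n/Q)\int av\,d\mu$, and its expected variance is at most $Cn\alpha_n\|a\|_\mu^2$. Put $\varphi_1(y)=y-\varphi(y)$, so that $v=r-\{\varphi_1(r)-E\varphi_1(r)\}$. The sum of $(n/Q)\int ar\,d\mu$ over the folds is exactly $-\sum_j\{\mathcal La(Z_j)-E\mathcal La(Z)\}$.

For the nonlinear part, let $y_j=-\bar\ell(\cdot,Z_j)/m$ and $r_j=r-y_j$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$$\operatorname{Var}\int a\varphi_1(r)\,d\mu\le\sum_{j\notin\mathcal I}E\Big[\int a\{\varphi_1(r_j+y_j)-\varphi_1(r_j)\}\,d\mu\Big]^2 .$$

We have $|\varphi_1'(y)|\le C|y|$ and $|\varphi_1''|\le C$. Since $r_j$ is independent of $Z_j$, the first-order Taylor term has second moment at most

$$m^{-2}E\|\mathcal L(a\varphi_1'(r_j))\|_\mu^2\le Cn^{-2}\alpha_n\|a\|_\mu^2.$$

The squared remainder is at most $C\int a^2y_j^2\,d\mu\int y_j^2\,d\mu$. By (S.1), its mean is at most $Cn^{-2}\alpha_n^2\|a\|_\mu^2$.

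Hence $\sum_i(1+v_i^0)a(Z_i)$ differs from the centred sum of the $(a-\mathcal La)(Z_i)$ by a term of second moment $O(n\alpha_n\|a\|_\mu^2)$. This proves (S.2).

Condition (R1) follows from $E\{(v_i^0)^2\mid Z_i\}\le2\alpha_n$. The conditional mean of $S_j$ is $O_p(1)$ by (S.2), and its conditional variance is $O_p(1)$. Lemma S.1 gives (R2). $\square$

### S.2.2 Proof of Theorem 2.1

*Step 1: the true density as pilot.* If $\tilde\mu=\mu$, then (1) is the score of Lemma S.2 with $Q=2$ and

$$\ell(z,z')=L_n(x-x')\chi_n(x')\mathbb I(d=d')/\mu(z).$$

Extend functions by zero outside $\mathcal X$. Then $\mathcal La=\chi_n\,(L_n*a)$ in each arm, and convolution with $L_n$ is an orthogonal projection in $L^2(\mathbb R^k)$.

A maximal $h$-separated subset of $\mathcal B_n$ is an $h$-net. So $\Omega_n$ is covered by the $2R$-neighbourhoods of $N_n$ segments of length $2R/h$, and $\int L_n^2\le CR^kN_n/h$. Thus (S.1) holds with $\alpha_n=CR^kN_n/(nh)$.

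Take $a(z)=K((b^\top x-t)/h)\zeta(z,b)$ with $(b,t)\in\mathcal B_n\times I$, and fix $d$. Write $x=(t+hu)b+y$ with $y\perp b$, and let

$$a_0(x)=K(u)G(y),\qquad G(y)=\zeta(tb+y,d,b)\,\mathbb I(|y|^2\le1-t^2).$$

Then $\int(a-a_0)^2dx=O(h^2)$ and $\int(1-\chi_n)^2a^2dx=O(h/R)$.

At $\xi b/h+\omega'$ with $\omega'\perp b$, the Fourier transform of $a_0$ has modulus $h|K^F(\xi)||G^F(\omega')|$. Identify $b^\perp$ isometrically with $\mathbb R^{k-1}$. The functions $G$ then lie in a compact subset of $L^2(\mathbb R^{k-1})$, so their Fourier tails are uniformly small. By Plancherel's theorem, $\int(a_0-L_n*a_0)^2=o(h)$ uniformly.

Therefore $\|a-\mathcal La\|_\mu^2=o(h)$, and (S.2) gives $B_n=o_p(1)$. The contribution of the $v_i^0$ to $U_n$ has variance $O(\alpha_n)$. Lemma S.1 and the Lindeberg theorem prove the theorem in this case.

*Step 2: the estimated pilot.* Put $\epsilon_n=R^k\|\tilde\mu-\mu\|_{C^k}=o_p((nh)^{-1/2})$ and $w=\chi_n(\tilde\mu-\mu)$. Then

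$$\tilde r=(\mu/\tilde\mu)\,r+(L_n*w)/\tilde\mu,\qquad \|L_n*w\|_\infty\le C\|w^F\|_1\le C\|w\|_{C^k}\le C\epsilon_n .$$

Hence $|\tilde r-r|\le C\epsilon_n(1+|r|)$.

Next, $\tilde c(z)$ and $E\varphi(r(z))$ are both expectations of $\varphi$ at a sum of $m$ independent centred terms. Exchange the terms one at a time. Let $S$ be the sum of the other terms. By centring, only

$$P(y)=\varphi(S+y)-\varphi(S)-\varphi'(S)y$$

contributes to the change, and $|P(y)|\le Cy^2$, $|P'(y)|\le C|y|$.

In an exchange, the sampling density changes by a factor $1+O(\epsilon_n)$. The summand, as a function of $z'$, changes by at most $C\epsilon_n\{|\ell(z,z')|+\|\ell(z,\cdot)\|_\mu\}/m$. Each exchange therefore costs at most $C\epsilon_n\|\ell(z,\cdot)\|_\mu^2/m^2$, and $|\tilde c(z)-E\varphi(r(z))|\le C\epsilon_n\alpha_n$.

Together these give $|v_i-v_i^0|\le C\epsilon_n(1+|r(Z_i)|)$. Consistency follows by bounded convergence. Also, for each fixed $C'$,

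$$(nh)^{-1/2}\sum_{|u_i|\le C'}|v_i-v_i^0|=o_p(1).$$

So (R1) persists, and $S_j$, $U_n$ and $B_n$ change by $o_p(1)$. Lemma S.1 completes the proof. $\square$

### S.2.3 A general lower bound

We first show that small changes of the weights have a limited effect on the part of $B_n$ that oscillates at scale $h$.

**Lemma S.3.** *Assume (2). Let $A$ be bounded and compactly supported, with $|A^F(\xi)|\le C\min(1,|\xi|)^k$. Then*

$$E\langle g,\Phi_A(Z)\rangle^2\le C(h/N_n)\|g\|^2\quad\text{for all }g\in\mathcal H.$$

*Proof.* Extend $\zeta$ smoothly and periodically in $x$. Then $\zeta(x,d,b)=\sum_{l\in\mathbb Z^k}c_l(d,b)e^{il^\top x}$ with $\sum_l\sup|c_l|<\infty$. Use Minkowski's inequality and absorb $c_l$ into $g$. It then suffices to bound $\int_{\mathcal X}|P|^2$, where

$$P(x)=h^{-1/2}\iint g(b,t)A\Big(\frac{b^\top x-t}h\Big)dt\,\nu_n(db)=\frac{h^{1/2}}{2\pi}\iint g^F(b,\xi)A^F(h\xi)e^{i\xi b^\top x}d\xi\,\nu_n(db).$$

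Choose an integrable $w\ge\mathbb I_{\mathcal X}$ whose Fourier transform is supported in the unit ball. On expanding $\int|P|^2w$, only pairs with $|\xi b-\xi'b'|\le1$ contribute. The inequality $2|xy|\le|x|^2+|y|^2$ and Plancherel's theorem give

$$\int|P|^2w\le C\|g\|^2\sup_\omega\iint h|A^F(h\xi)|^2\,\mathbb I(|\xi b-\omega|\le1)\,d\xi\,\nu_n(db).$$

Put $\varrho=1+|\omega|$. For each $b$, the variable $\xi$ ranges over an interval of length at most 2, on which $|\xi|\le\varrho$. The relevant $b$ lie in two caps of radius $C/\varrho$. By (2), these have mass at most $CN_n^{-1}\min(1,h\varrho)^{1-k}$. Since $|A^F(h\xi)|^2\le C\min(1,h\varrho)^{2k}$, the supremum is at most $Ch/N_n$. $\square$

**Lemma S.4.** *Let $\Phi_i$ be independent and identically distributed in $\mathcal H$, with $\|\Phi_i\|\le C$ and $E\langle g,\Phi_i\rangle^2\le\Lambda\|g\|^2$ for all $g$. For arbitrary random variables $|v_i|\le C$,*

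$$\Big(E\Big\|n^{-1/2}\sum_iv_i\Phi_i\Big\|^{4/3}\Big)^{3/4}\le C\Big\{1+\Big(\Lambda\sum_iEv_i^2\Big)^{1/2}\Big\}.$$

*Proof.* Put $a=\sqrt n\,\Lambda$. Let $\Upsilon(y)=y^2$ for $|y|\le a$, and $\Upsilon(y)=2a|y|-a^2$ otherwise. Define $S=\sup_{\|g\|\le1}\sum_i\Upsilon(\langle g,\Phi_i\rangle)$.

The function $\Upsilon$ is $2a$-Lipschitz and $0\le\Upsilon(y)\le y^2$. With independent random signs $\varepsilon_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) yield

$$(ES^2)^{1/2}\le n\Lambda+8a\Big(E\Big\|\sum_i\varepsilon_i\Phi_i\Big\|^2\Big)^{1/2}\le Cn\Lambda .$$

Since $|y|\le\Upsilon(y)^{1/2}+\Upsilon(y)/(2a)$,

$$\Big\|\sum_iv_i\Phi_i\Big\|\le\Big(\sum_iv_i^2\Big)^{1/2}S^{1/2}+CS/a .$$

Apply Hölder's inequality, with $3/4=1/2+1/4$, to the first term. $\square$

Call $J(x,b,u)$ a *test function* if its Fourier transform in $u$ is real, smooth, even in $b$ and in $\xi$, and compactly supported in $\{|x|<1,\ |b^\top x|<1/2,\ \xi\ne0\}$.

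Given $J$, choose $\delta>0$ with $\delta|\xi|<\pi$ on that support. Let $\nabla$ be the $k$th power of the operator

$$A(u)\mapsto2A(u)-A(u+\delta)-A(u-\delta).$$

Its Fourier multiplier is $(2-2\cos\delta\xi)^k$. Hence $J=\nabla J_1$ for a test function $J_1$. The kernel $K_1=\nabla K$ satisfies the conditions of Lemma S.3, and $K_1^FJ_1^F=K^FJ^F$. Put

$$\Gamma(z,z')=\langle\Phi_{K_1}(z),\Phi_{J_1}(z')\rangle.$$

**Lemma S.5.** *Assume (2), and let a regular score have $nh\mathcal E_n/N_n=O(1)$. Let $(b,t,T)$ be a limit point with $b\sim\nu$, and put*

$$d\mathfrak m=(2\pi)^{-1}f(x)\beta(x,b)\,\mathbb I(|b^\top x|<1/2)\,dx\,\nu(db)\,d\xi.$$

*Then every test function satisfies*

$$ET^2\ge E\sigma_*^2+\int\{2K^FJ^F-(J^F)^2\}\,d\mathfrak m-2\limsup\{n\mathcal E_n\,E\Gamma(Z_1,Z_2)^2\}^{1/2}.$$

*Proof. Step 1: the outcome noise.* Conditionally, $U_n$ is a sum of independent centred terms of size $O((nh)^{-1/2})$. Its conditional variance $\varsigma_n^2$ is tight. By $(1+v_i)^2\ge1+2v_i$ and (R1), $\varsigma_n^2\ge\sigma_*^2(b,t)+o_p(1)$. Lemma S.1 shows that $B_n$ is tight too.

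The conditional characteristic function of $U_n$ at $y$ is $\exp(-y^2\varsigma_n^2/2)+o_p(1)$. Along a further subsequence we therefore have $T=B+\varsigma W$, where $W$ is standard normal and independent of the limit $(b,t,B,\varsigma)$. Thus

$$ET^2\ge E\sigma_*^2+EB^2.\tag{S.3}$$

This step used only regularity. We may now assume $EB^2<\infty$.

*Step 2: testing a truncation.* Let $B_{n,M}$ be $B_n$ truncated to $[-M,M]$, and put

$$G_J=n^{-1/2}\sum_i\{\Phi_J(Z_i)-E\Phi_J(Z)\}.$$

Since $nh\to\infty$, Rosenthal's inequality bounds every moment of $G_J(b,t)$ and $G_{J_1}(b,t)$ uniformly in $n$, $b$ and $t$. We have

$$EB_{n,M}^2\ge2E(G_JB_{n,M})-EG_J^2.\tag{S.4}$$

Let $\nabla$ act on functions of $t$ with step $\delta h$, using the same formulas just outside $I$. Then

$$G_J=\nabla G_{J_1},\qquad \nabla B_n=n^{-1/2}\sum_i(1+v_i)\Phi_{K_1}(Z_i).$$

Because $t$ is uniform, summation by parts gives $E(G_JB_{n,M})=E(G_{J_1}\nabla B_{n,M})+O(Mh)$.

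We now remove the truncation, using three facts.

- By Lemmas S.3 and S.4 and $E\Phi_{K_1}(Z)=0$, the variable $\nabla B_n$ is bounded in $L^{4/3}$.
- For every $M$, $\limsup_nE(\nabla B_{n,M})^2\le16^kEB^2$.
- $P(\nabla B_n\ne\nabla B_{n,M})\le(2k+1)P(|B_n|>M)+O(h)$.

Hölder's inequality with exponents $8$, $8$ and $4/3$ then gives

$$\lim_{M\to\infty}\limsup_n|E\{G_{J_1}(\nabla B_{n,M}-\nabla B_n)\}|=0.$$

By Plancherel's theorem, $\limsup EG_J^2\le\int(J^F)^2d\mathfrak m$. Letting $n\to\infty$ and then $M\to\infty$ in (S.4), we obtain

$$EB^2\ge2\liminf E(G_{J_1}\nabla B_n)-\int(J^F)^2\,d\mathfrak m.\tag{S.5}$$

*Step 3: the covariance.* Put $\bar\Gamma(z,z')=\Gamma(z,z')-E\Gamma(z,Z)$. Since the $v_i$ do not depend on $(b,t)$,

$$E(G_{J_1}\nabla B_n)=E\Gamma(Z,Z)+\frac1n\sum_iEv_i\bar\Gamma(Z_i,Z_i)+\frac1n\sum_iE\Big\{v_i\sum_{j\ne i}\bar\Gamma(Z_i,Z_j)\Big\}.$$

The first term tends to $\int K^FJ^Fd\mathfrak m$ by Plancherel's theorem. As $\|E\Phi_{J_1}(Z)\|=O(h^{1/2})$, the second term equals

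$$E\Big\{\frac1{nh}\sum_iv_iK_1(u_i)J_1(X_i,b,u_i)\zeta_i^2\Big\}+o(1).$$

The variable in braces is bounded in $L^2$ and is $o_p(1)$ by (R1), so this term vanishes.

In the third term, the inner summands are independent and centred given $Z_i$. By Cauchy–Schwarz, its absolute value is at most $\{n\mathcal E_nE\Gamma(Z_1,Z_2)^2\}^{1/2}$. Combining these estimates with (S.3) and (S.5) proves the lemma. $\square$

The proof is unchanged if a uniformly bounded nonrandom function of $(b,t)$ is added to $B_n$, because $G_{J_1}$ is centred given $(b,t)$. This proves the statement following Theorem 2.2.

### S.2.4 Proofs of Theorem 2.2 and Corollary 2.1

Lemma S.3 with $g=\Phi_{J_1}(z')$ gives $E\Gamma(Z_1,Z_2)^2\le Ch/N_n$. The last term in Lemma S.5 therefore vanishes. Take $J^F$ to be $K^F$ times even smooth cutoffs increasing to one. Then

$$ET^2\ge E\sigma_*^2+\int(K^F)^2d\mathfrak m=E\sigma_O^2,$$

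which is Theorem 2.2.

In the corollary, statement 1 implies statement 2 by Theorem 2.1. Statement 2 implies statement 3 by continuity and compactness.

Suppose statement 3 holds and statement 1 fails. Pass to a subsequence with $nh=O(N_n)$, and let $\nu_n$ be uniform on a largest $h$-separated subset of $\mathcal B_n$. Then (2) holds and the score is regular. Convergence along every sequence is uniform convergence, so for each $M$,

$$E\min(T_n^2,M)\le E\sigma_O^2-\epsilon+o(1).$$

Any limit point thus has $ET^2\le E\sigma_O^2-\epsilon$. This contradicts Theorem 2.2, applied along the subsequence. $\square$

### S.2.5 Proof of Theorem 2.3

Here (2) holds with $N_n=h^{1-k}$. Functions that are even in $b$ and $\xi$ are even functions of $\omega=\xi b$. Polar coordinates give

$$\iint P(\xi b)\,d\xi\,\nu(db)=\frac2{|\mathbb S|}\int P(\omega)|\omega|^{1-k}d\omega.$$

Hence $\int P\,d\mathfrak m=\int_{\mathcal O}P\gamma$ for such functions. In particular, $\int_{\mathcal O}s=V_O-V_*$.

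*Part 3.* Monotone convergence gives $H(0)=\int_{\mathcal O}s$. If this is zero, then $H\equiv0$. Otherwise $\{s>0\}$ has infinite measure, because $K^F$ is analytic.

Put $\theta_\lambda=s/(\lambda+s)$. As $\lambda$ increases, $\int_{\mathcal O}\theta_\lambda^2$ decreases continuously from $\infty$ to $0$. For $e>0$, choose $\lambda$ to make it equal to $e$. The identity

$$\min_\theta\{s(1-\theta)^2+\lambda\theta^2\}=\frac{\lambda s}{\lambda+s},$$

whose minimizer is $\theta_\lambda$, gives

$$H(e)=\int_{\mathcal O}s(1-\theta_\lambda)^2.\tag{S.6}$$

This is positive, and it tends to zero as $e\to\infty$.

*Part 1.* We compute $E\Gamma(Z_1,Z_2)^2$ to first order. The function $J_1(x',b,\cdot)$ decays rapidly, and it vanishes unless $b^\top x'$ lies in a compact subset of the interior of $I$. Extending the $t$-integral in $\Gamma$ to $\mathbb R$ therefore costs $O(h^k)$ uniformly. Thus $\Gamma(z,z')=\Gamma_0(z,z';(x-x')/h)+O(h^k)$, where

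$$\Gamma_0(z,z';w)=\frac{c_k}{(2\pi)^k}\int\frac{K^F(|\omega|)J^F(x',\omega)}{|\omega|^{k-1}}\,\zeta(z,b_\omega)\zeta(z',b_\omega)\,e^{i\omega^\top w}d\omega .$$

The integrand is smooth and compactly supported away from zero, so $\Gamma_0$ decays rapidly in $w$, uniformly in $(z,z')$. Substitute $x=x'+hw$. Dominated convergence, Plancherel's theorem and $\sum_d\mu\zeta^2=f\beta$ give

$$h^{-k}E\Gamma(Z_1,Z_2)^2\to\int_{\mathcal O}\gamma^2(K^FJ^F)^2=\int_{\mathcal O}\gamma s\,(J^F)^2 .$$

Lemma S.5 and $2\sqrt{ey}\le\lambda e+y/\lambda$ now yield

$$ET^2\ge V_*+\int_{\mathcal O}\gamma\{2K^FJ^F-(1+s/\lambda)(J^F)^2\}-\lambda e .$$

The function $\lambda K^F/(\lambda+s)$ is even and square integrable with the locally bounded weight $\gamma(1+s)$. It can therefore be approximated in that norm by transforms of test functions. In the limit, the integral becomes $\int_{\mathcal O}\lambda s/(\lambda+s)$. Take the supremum over $\lambda$.

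*Part 2.* If $e=0$ or $V_O=V_*$, use the true score. Otherwise, by (S.6) and approximation, there is a real smooth $\theta$, even in $\omega$ and compactly supported in $\mathcal O\cap\{\beta(x,b_\omega)>0\}$, such that

$$\int_{\mathcal O}\theta^2<e,\qquad\int_{\mathcal O}s(1-\theta)^2<H(e)+\epsilon .$$

Choose $Q$ with $\frac Q{Q-1}\int_{\mathcal O}\theta^2<e$. Use the score of Lemma S.2 with $\ell(z,z')=h^{-k}\Psi(z',d;(x-x')/h)$, where

$$\Psi(z',d;w)=\frac1{(2\pi)^k}\int\theta(x',\omega)\frac{\zeta(x',d,b_\omega)\,\zeta(z',b_\omega)}{f(x')\beta(x',b_\omega)}\,e^{i\omega^\top w}d\omega .$$

This function is real, even and uniformly rapidly decreasing in $w$. Schur's test bounds $\mathcal L$, and (S.1) holds with $\alpha_n=C/(nh^k)\to0$. The score is therefore regular. The same substitution as in part 1 gives

$$nh^k\mathcal E_n\le\frac Q{Q-1}h^kE\ell(Z_1,Z_2)^2\to\frac Q{Q-1}\int_{\mathcal O}\theta^2<e.$$

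Let $a(z)=K((b^\top x-t)/h)\zeta(z,b)$ and $u'=(b^\top x'-t)/h$. Then

$$\mathcal La(z')=\sum_d\int K(u'+b^\top w)\,\zeta(x'+hw,d,b)\,\mu(x'+hw,d)\,\Psi(z',d;w)\,dw .$$

Since $\Psi$ vanishes for $x'$ near the boundary of $\mathcal X$, replacing $x'+hw$ by $x'$ costs $O(h(1+|u'|)^{-2})$. After this replacement, the Fourier transform in $u'$ is $K^F(\xi)\theta(x',\xi b)\zeta(z',b)$. By (S.2), Plancherel's theorem and dominated convergence,

$$\limsup EB_n^2\le\int(K^F)^2(1-\theta)^2d\mathfrak m=\int_{\mathcal O}s(1-\theta)^2 .$$

Finally, $EU_n^2\to V_*$ and $E(U_nB_n)=0$. Lemma S.1 and Fatou's lemma give $ET^2\le V_*+H(e)+\epsilon$. $\square$
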